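# The Price of Private Payment Records in Budget Limited Mobile Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Differentially private crowdsourcing mechanisms typically protect the prices they offer, but the money they transfer still shows who was hired. We ask how many users a platform with a hard budget can hire when the record of its transfers must be $\epsilon$-differentially private. We assume homogeneous tasks, costs with no known upper bound, nonnegative payments, ex-post individual rationality and truthfulness in expectation. Suppose that the budget would pay $R$ of the $m$ users at cost, where $R\ge\sqrt m\ln^4m$. For every fixed $\epsilon$, we determine the best worst-case number of hires up to a factor $1+o(1)$ as $m\to\infty$. For $\epsilon\le0.65$ it is $R-\kappa m\ln(1+R/(\kappa m))$, where $\kappa=1/(e^\epsilon-1)$. One online posted-price mechanism attains the optimum. Up to a factor $1-o(1)$ and a polylogarithmic additive term, it also matches the best private auction for every i.i.d. cost distribution, without knowing that distribution. Both results rest on a sharp formula for what must be paid to users who are not hired.

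## 1 Introduction

A Mobile Crowdsourcing (MC) platform spends a limited budget on hiring users whose costs are private. When only incentives matter, this problem is well understood. In a large market, a truthful mechanism can hire a $1-1/e$ fraction of the users that it could afford at cost, and no larger fraction can be guaranteed [3].

Costs can also be sensitive, since they may reveal a user's location. Han, Liu, Tang, Xiao and Luo [1] therefore added Differential Privacy (DP) [4] to the problem. Their offline mechanism OPEX hires about half of the optimal number of users, and their online mechanism DPP-UCB competes with the best fixed price. One attacker that they have in mind reads the platform's payment records.

Their privacy theorems, however, concern the *offered* prices. A user receives her price only if she is hired, so an attacker who sees the actual transfers learns who accepted which price. We call the vector of actual transfers the *ledger*, and ask: **how many users can be hired if the ledger itself must be private?**

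The usual way to hide a payment is to add zero-mean noise [6]. This can charge a user money, pay a worker less than her cost, or break the budget. If these outcomes are forbidden, then the platform must sometimes pay users who do no work. These *cover payments* consume the budget, and they also make declining a task more attractive. We determine their cost and its effect on hiring.

### 1.1 Our Contributions

We work with a fixed $\epsilon>0$ in the model of Sec. 2, and our results are as follows.

1) We prove a private version of Myerson's payment formula (Lemma 1). If a user bidding $z$ is hired with probability $x(z)$, then her expected payment must exceed the Myerson payment by at least
$$\int_0^\infty\Big[\frac{x(z)}{e^\epsilon-1}+\big((e^\epsilon+1)x(z)-e^\epsilon\big)^+\Big]dz .$$
For finite price lotteries, a posted offer comes arbitrarily close to this amount when prices are small relative to the budget (Lemma 5).

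2) This gives an upper bound $\Phi(F)$ on the number of hires for every i.i.d. cost distribution $F$ (Theorem 1). Our online mechanism LPP hires $(1-o(1))\Phi(F)-O(\ln^6m)$ users in expectation, using only accept/reject replies (Theorem 4).

3) We find the asymptotically optimal worst-case guarantee when $R\ge\sqrt m\ln^4m$ users are affordable (Theorem 5). If also $R=o(m)$, it is $(1+o(1))(e^\epsilon-1)R^2/(2m)$. So no constant approximation ratio is possible, in contrast with [1].

4) If $\epsilon\le0.65$ or $R=o(m)$, this optimum is also attained by a mechanism that is truthful for every outcome of its coins.

Sec. 2 states the problem. Sec. 3 proves the upper bounds, and Sec. 4 gives the matching mechanisms. Sec. 5 evaluates the guarantee, Sec. 6 reviews earlier work, and Sec. 7 concludes.

## 2 Problem Formulation

There are $m\ge3$ users and a budget $W>0$. User $j$ has a private cost $c_j\in[0,\infty)$ for one task. A randomized mechanism outputs a winner set $\mathcal N$ and a ledger $\mathbf t\in[0,\infty)^m$. User $j$ receives $t_j$, whether or not she wins, and has utility $t_j-c_j\mathbf 1\{j\in\mathcal N\}$. As in [1], the *revenue* is $\mathbb E|\mathcal N|$. The full-information optimum is
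$$R_{opt}(\mathbf c)=\max\Big\{|T|:\sum_{j\in T}c_j\le W\Big\}.$$

**Definition 1.** A mechanism is *budget feasible* if $\sum_jt_j\le W$ always. It is *individually rational* (IR) if a truthful user always has nonnegative utility. It is *truthful* if truth-telling maximizes each user's expected utility, whatever the others report. It is *universally truthful* if this holds for every outcome of its coins.

**Definition 2.** A mechanism is *$(\epsilon,\delta)$-ledger private* if
$$\mathbb P\{\mathbf t\in\mathcal P\mid\mathbf b\}\le e^\epsilon\,\mathbb P\{\mathbf t\in\mathcal P\mid\mathbf b'\}+\delta$$
for every event $\mathcal P$ and all reported cost vectors $\mathbf b,\mathbf b'$ that differ in one entry. It is *admissible* if it is budget feasible, IR, truthful and $(\epsilon,0)$-ledger private.

The attacker does not see a user's messages with the platform or whether she works.

*Example 1:* Run OPEX with prices $\{1,2\}$, two users and $W=4$. Under the bids $(1,1)$, user 2 receives exactly 1 with positive probability. Under the bids $(1,2)$, she never does. So OPEX is not $(\epsilon,0)$-ledger private for any $\epsilon$, although its price is private.

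Throughout, $C$ denotes constants that depend only on $\epsilon$, and
$$\kappa=\frac1{e^\epsilon-1},\qquad a=\frac{e^\epsilon}{e^\epsilon+1},\qquad\psi(u)=\kappa u+\frac{(u-a)^+}{1-a}.$$
The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(1)=1+\kappa$.

A *curve* is a nonincreasing integrable function $x:[0,\infty)\to[0,1]$. Its *Myerson payment* and its *cover* are
$$M_x(c)=c\,x(c)+\int_c^\infty x(z)\,dz,\qquad H(x)=\int_0^\infty\psi(x(z))\,dz .$$
For a cost distribution $F$ and $c\sim F$, define
$$A_F(x)=m\,\mathbb E\,x(c),\qquad B_F(x)=m\,\mathbb E M_x(c)+mH(x),$$
$$\Phi(F)=\sup\{A_F(x):B_F(x)\le W\}.$$
By convexity,
$$B_F(\beta x)\le\beta B_F(x)\quad\text{for }\beta\in[0,1].\tag{1}$$

### 2.1 Offline Model

All users submit sealed bids. The mechanism then chooses $\mathcal N$ and $\mathbf t$, with arbitrary correlations between users.

### 2.2 Online Model

Users arrive one at a time, and $m$ is known. The mechanism may make each user one offer, which specifies a payment distribution for accepting and another for declining. The *price* of the offer is the difference between their means. A truthful user accepts iff her cost is at most the price. The mechanism sees only her reply and pays her immediately. It may also pay a user who receives no offer.

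The costs are either i.i.d. from an unknown $F$, or form a fixed vector presented in uniformly random order. In the second case, $F$ denotes their empirical distribution. An online mechanism becomes an offline one if we shuffle the users and compute their replies from their bids.

## 3 Performance Limits for the Offline Model

### 3.1 The Cover Payment

We use Myerson's lemma [7] in the following form. Fix the other users' bids in a truthful mechanism. Then a user's winning probability $x(b)$ is nonincreasing in her bid $b$. If it vanishes for large $b$, then her expected payment is $h+M_x(b)$ for some constant $h$.

Without privacy, one takes $h=0$. The next lemma shows how large privacy forces $h$ to be.

**Lemma 1.** *In a budget feasible, IR, truthful and $(\epsilon,\delta)$-ledger private mechanism, $h\ge H(x)-(1+\kappa)\delta W$.*

*Proof:* IR and the budget give $x(b)=0$ for $b>W$. Let $G_b(z)$ be the probability that the user is paid at least $z$ when she bids $b$, and let $g=G_{2W}$. Then
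$$\int_0^Wg=h,\qquad\int_0^WG_0=h+\int_0^Wx .$$
Fix $z$ and put $v=\max\{G_0(z),G_z(z)\}$. A winner who bids $z$ is paid at least $z$, so $v\ge x(z)$. Privacy, applied to the event of being paid at least $z$ and to its complement, gives
$$v\le e^\epsilon g(z)+\delta,\qquad1-g(z)\le e^\epsilon(1-v)+\delta .$$
The first inequality says that $e^\epsilon g(z)-v\ge-\delta$. The second says that $e^\epsilon g(z)-v\ge(e^{2\epsilon}-1)(v-a)-e^\epsilon\delta$. Therefore
$$e^\epsilon g(z)-G_0(z)\ge(e^{2\epsilon}-1)(x(z)-a)^+-e^\epsilon\delta .$$
Integrating over $[0,W]$ yields
$$(e^\epsilon-1)h\ge\int x+(e^{2\epsilon}-1)\int(x-a)^+-e^\epsilon\delta W .$$
Divide by $e^\epsilon-1$, and note that $e^\epsilon+1=1/(1-a)$. □

**Theorem 1.** *Let the costs be i.i.d. from $F$. Every mechanism as in Lemma 1, even one that knows $F$, has revenue at most $(1+(1+\kappa)m\delta)\,\Phi(F)$. In particular, an admissible mechanism has revenue at most $\Phi(F)$.*

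*Proof:* Let $\bar x$ be the average of the curves in Lemma 1 over the user and over the other users' costs. The revenue is $A_F(\bar x)$. Since $M_x$ is linear in $x$ and $H$ is convex, Lemma 1 gives
$$W\ge\mathbb E\sum_jt_j\ge B_F(\bar x)-(1+\kappa)m\delta W .$$
By (1), the curve $\bar x/(1+(1+\kappa)m\delta)$ is feasible for $\Phi(F)$. □

### 3.2 The Worst-Case Market

We next minimize $\Phi$ over markets in which a fraction $q$ of the users is affordable. The answer will be $mV(q)$, where
$$V(q)=\max_{0\le L\le1}\int_0^L\big(q-\psi(u)\big)e^{u-L}\,du.\tag{2}$$

**Lemma 2.** *Let $q>0$, let $L$ attain the maximum in (2), and put $\alpha=q-\psi(L)-V(q)$.*

1. *$L>0$, $V(q)>0$ and $\alpha\ge0$. If $L<1$, then $\alpha=0$.*
2. *$V(\lambda q)\le\lambda^2V(q)$ for $\lambda\ge1$. Hence $V(q)\ge q^2V(1)$ for $q\le1$.*
3. *$V(q)\le q-\kappa\ln(1+q/\kappa)\le q^2/(2\kappa)$. If $\ln(1+q/\kappa)\le a$, then the first inequality is an equality and $L=\ln(1+q/\kappa)$.*
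4. *$(1-1/e)q-\kappa\le V(q)\le(1-1/e)q$.*

*Proof:* Write $v_q(L)$ for the integral in (2). Then $v_q'(L)=q-\psi(L)-v_q(L)$ and $v_q'(0)=q>0$. Part 1 follows from the first-order conditions.

For part 2, let $L'$ be optimal for $\lambda q$. Part 1 gives $\psi(u)\le\lambda q$ on $[0,L']$, and convexity gives $\psi(u/\lambda)\le\psi(u)/\lambda$. So
$$v_q(L'/\lambda)=\frac1\lambda\int_0^{L'}\big(q-\psi(u/\lambda)\big)e^{(u-L')/\lambda}du\ge\lambda^{-2}V(\lambda q).$$

For part 3, the bound $\psi(u)\ge\kappa u$ gives $v_q(L)\le(q+\kappa)(1-e^{-L})-\kappa L$, with equality for $L\le a$. The right side has its unique maximum at $\ln(1+q/\kappa)$.

For part 4, use $\psi\ge0$ for the upper bound. For the lower bound, take $L=1$ and use $\int_0^1\psi=(\kappa+1-a)/2\le\kappa$. □

Fix $q$ and its maximizer $L$. Put $\tau=1-e^{-L}$ and $\Psi=\int_0^L\psi(u)e^{u-L}du$, so that $V(q)=q\tau-\Psi$. For a scale $r>0$, let
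$$x_r(z)=L+\ln(1-z/r)\ \text{ for }z\le r\tau,\qquad x_r(z)=0\ \text{ for }z>r\tau .$$
For $L=1$, this is the logarithmic rule of Anari, Goel and Nikzad [3]. For $L<1$, even a user of cost zero is hired only with probability $L$, which saves cover payments.

A change of variables gives $H(x_r)=r\Psi$. Also $x_r(c)-M_{x_r}(c)/r=(\tau-c/r)^+$, because both sides vanish for $c\ge r\tau$ and have derivative $-1/r$ below $r\tau$. Hence, for every $F$,
$$A_F(x_r)-B_F(x_r)/r=m\,\mathbb E(\tau-c/r)^+-m\Psi.\tag{3}$$

**Lemma 3.** *If $F$ is the empirical distribution of $\mathbf c$ and $R_{opt}(\mathbf c)\ge R$ for an integer $R\ge1$, then $\Phi(F)\ge mV(R/m)$. This is witnessed by a curve with $x(0)=L$.*

*Proof:* Take $q=R/m$. The quantity $B_F(x_r)$ is continuous in $r$ and lies between $mr\Psi$ and $mr(1+\Psi)$. So we can choose $r$ with $B_F(x_r)=W$. Summing over the $R$ cheapest users gives $m\,\mathbb E(\tau-c/r)^+\ge R\tau-W/r$. By (3), $A_F(x_r)\ge R\tau-m\Psi=mV(q)$. □

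**Lemma 4.** *For every $q\in(0,1]$ and $W'>0$, there are a distribution $F$ and a threshold $\theta\le CW'/(mq)$ such that*

- *$F(\theta)=q$ and $m\,\mathbb E[c\mathbf 1\{c\le\theta\}]=W'$;*
- *every curve with $B_F(x)\le W'$ has $A_F(x)\le mV(q)$.*

*Proof:* Let $\theta=r\tau$. For $z\in[0,\theta]$, define
$$\Gamma(z)=\alpha+\frac1r\int_0^z\psi'(x_r(y))\,dy,\qquad F(z)=\frac{\Gamma(z)}{1-z/r}.$$
Then $F$ is increasing, and $F(0)=\alpha\ge0$. Integration by parts gives
$$\Gamma(\theta)=\alpha+\int_0^L\psi'(u)e^{u-L}du=\alpha+\psi(L)-\Psi=q(1-\tau),$$
so $F(\theta)=q$. Put the remaining mass $1-q$ at the cost $r$. All costs scale with $r$, so we can choose $r$ to make $m\,\mathbb E[c\mathbf 1\{c\le\theta\}]=W'$.

To bound $\theta$, note that $q-F(z)\ge\Gamma(\theta)-\Gamma(z)\ge\kappa(\tau-z/r)$. Thus
$$W'/m=\int_0^\theta(q-F(z))\,dz\ge\kappa\theta\tau/2 .$$
Since $\tau\ge V(q)/q\ge qV(1)$, we get $\theta\le2W'/(\kappa V(1)mq)$.

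Now let $x$ be any curve. By definition,
$$\frac{A_F(x)-B_F(x)/r}m=\mathbb E\Big[(1-c/r)x(c)-\frac1r\int_c^\infty x\Big]-\frac{H(x)}r .$$
The mass at $r$ and the integrals beyond $\theta$ contribute nonpositive terms, which vanish for $x=x_r$. Drop them, exchange the order of integration, and use $(1-z/r)F'-F/r=\Gamma'$. The expression is then at most
$$\alpha x(0)+\frac1r\int_0^\theta\big[\psi'(x_r(z))\,x(z)-\psi(x(z))\big]dz,$$
with equality for $x=x_r$.

The curve $x_r$ maximizes the integrand pointwise, by convexity of $\psi$. It also maximizes $\alpha x(0)$, because $\alpha>0$ implies $x_r(0)=1$. So (3) gives
$$A_F(x)-B_F(x)/r\le mq\tau-W'/r-m\Psi=mV(q)-W'/r .$$
The lemma follows. □

**Theorem 2.** *For integers $C\le R\le m$, every admissible mechanism has revenue at most $(1+CR^{-1/3})\,mV(R/m)$ on some cost vector with $R_{opt}\ge R$.*

*Proof:* Put $\zeta=R^{-1/3}$, $\lambda=1+\zeta$, $q=\min\{1,\lambda R/m\}$ and $W'=W/\lambda$. Draw i.i.d. costs from the distribution in Lemma 4. By Theorem 1, (1) and Lemma 2, the average revenue is at most
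$$\Phi(F)\le\lambda mV(q)\le\lambda^3mV(R/m).$$

Call a user cheap if her cost is at most $\theta$. The number of cheap users is either $m$ or binomial with mean $\lambda R$. Their total cost has mean $W'$ and variance at most $\theta W'\le CW'^2/R$. By Chebyshev's inequality, with probability at least $1-C/(\zeta^2R)=1-C\zeta$, there are at least $R$ cheap users and their total cost is at most $W$. Some vector in this event has revenue at most $\lambda^3mV(R/m)/(1-C\zeta)$. □

In particular, if $R=o(\sqrt m)$, then the worst-case expected number of hires tends to zero. Allowing $\delta=o(1/m)$ changes the bound only by a factor $1+o(1)$, by Theorem 1.

*Remark 1:* Weakening truthfulness does not restore a constant ratio. Let each cost independently be $W/R$ with probability $R/m$, and $2W$ otherwise. Then $\mathbb ER_{opt}\ge R-\sqrt R$. Suppose that user $j$ is hired with probability $w_j$ when she is cheap. IR and $(\epsilon,0)$-ledger privacy give $\mathbb P\{t_j\ge W/R\}\ge e^{-\epsilon}w_j$. The budget then gives $\sum_jw_j\le e^\epsilon R$, so the revenue is at most $e^\epsilon R^2/m$.

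*Remark 2:* The model in [1] has a known cap $\theta_2$ on costs. For costs in $[0,\theta_2]$, the bound for admissible mechanisms in Theorem 1 becomes $\Phi(F)+W/\theta_2$. To see this, repeat Lemma 1 for the curve $x-x(\theta_2)$, extended by zero, using the bid $\theta_2$ in place of $2W$ and $v=G_0(z)$ for $z>\theta_2$. The omitted probabilities $x(\theta_2)$ sum to at most $W/\theta_2$ in expectation, because IR gives $h\ge\theta_2x(\theta_2)$. Up to rounding, the extra term is what one gets by ignoring all bids and paying the cap.

## 4 Mechanism Design for the Online Model

We first construct offers whose cover payments match Lemma 1. We then learn which offer to post.

### 4.1 Two Private Offers

A *lottery* $\pi$ assigns probabilities $\pi_i$, with $\sum_i\pi_i\le1$, to positive prices $s_1<\dots<s_k$. With the remaining probability, no offer is made. Its curve is $x_\pi(z)=\sum_{s_i\ge z}\pi_i$, and $M_{x_\pi}(c)=\sum_{s_i\ge c}\pi_is_i$.

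Let $p(\cdot)$ be a nonincreasing function on $[0,1]$ that equals $s_i$ on an interval of length $\pi_i$, and 0 elsewhere. Let $\bar p$ be its average over $(a,1]$. Since $\int_a^1p=\int(x_\pi-a)^+$, we have
$$H(x_\pi)=\kappa\sum_i\pi_is_i+\bar p.\tag{4}$$

Algorithm 1 creates part of the incentive by sometimes paying a declining user one of the low prices. It supplies the rest through a rare bonus, awarded by randomized response [8].

**Algorithm 1: COVER$(\pi,\gamma)$, for $\gamma\in(0,1)$**

1. Draw $U$ uniformly from $[0,1]$ and put $p=p(U)$. Let $d=(1-e^{-\epsilon})(p-\bar p)$ if $U\le a$, and $d=0$ otherwise.
2. If $p>0$, offer the task on the terms below. Let $y=1$ if the user accepts. Let $y=0$ if she declines or $p=0$.
3. With probability $1-\gamma$, pay $p(U')$. Here $U'=U$, except that if $y=0$ and $U\le a$, then with probability $1-e^{-\epsilon}$ we draw $U'$ uniformly from $(a,1]$.
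4. Otherwise, let $\hat y=y$ with probability $a$ and $\hat y=1-y$ with probability $1-a$. Pay $p+\hat y(1+2\kappa)(p-(1-\gamma)d)/\gamma$.

**Lemma 5.** *COVER has the following properties.*

1. *Every payment lies in $[0,2(1+2\kappa)s_k/\gamma]$, and a user who accepts receives at least $p$.*
2. *Given $U$, the price of the offer is $p$.*
3. *Under any two rules for replying, the probabilities of any set of payments differ by a factor of at most $e^\epsilon$.*
4. *A truthful user of cost $c$ is hired with probability $x_\pi(c)$. Her expected payment is at most $M_{x_\pi}(c)+(1+\gamma/\kappa)H(x_\pi)$.*

*Proof:* Part 1 follows from $0\le d\le p$.

Given $U$, step 3 pays $p$ after acceptance and $p-d$ on average after refusal. We have $(1+2\kappa)(1-a)=\kappa$ and $(1+2\kappa)a=1+\kappa$. So the overall mean payment is $(1+\kappa)(p-(1-\gamma)d)$ after refusal, and exactly $p$ more after acceptance. This proves part 2.

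For part 3, fix any reply rule. In step 3, the density of $U'$ lies in $[e^{-\epsilon},1]$ on $[0,a]$. On $(a,1]$, it lies between 1 and $1+a(1-e^{-\epsilon})/(1-a)=e^\epsilon$. In step 4, the density of $(U,\hat y)$ lies in $[1-a,a]$. Each range has ratio $e^\epsilon$. The choice between the two steps is independent of the user, and the payment is a function of the chosen step and these variables.

For part 4, the identity $(1+\kappa)(1-e^{-\epsilon})=1$ gives $(1+\kappa)\mathbb Ed=\mathbb Ep-\bar p$. A user who always declines therefore receives, in expectation,
$$(1+\kappa)\mathbb Ep-(1-\gamma)(\mathbb Ep-\bar p)=H(x_\pi)+\gamma(\mathbb Ep-\bar p)\le(1+\gamma/\kappa)H(x_\pi).$$
By part 2, replying truthfully adds $M_{x_\pi}(c)$. □

If offers are made with probability below $a$, a simpler rule suffices. It is the truncated geometric mechanism [9], applied to the payment.

**Algorithm 2: GEO$(\pi,\eta)$, for $\eta\in(0,1)$ and $\sum_i\pi_i\le a(1-\eta)$**

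1. Let $K=\lceil\ln(1/\eta)/\epsilon\rceil$ and $\rho=a(1-e^{-\epsilon K})$. Draw $p=s_i$ with probability $\pi_i/\rho$, and $p=0$ otherwise.
2. Independently draw a hidden integer $Z$ with $\mathbb P\{Z=z\}\propto e^{-\epsilon|z|}$.
3. If $p>0$ and $0\le Z<K$, offer the task at price $p$. Let $y=1$ if the user accepts, and $y=0$ in all other cases.
4. Pay $p\cdot\min\{K,(Z+y)^+\}$.

**Lemma 6.** *GEO pays at most $Ks_k$. For every outcome of its coins, accepting an offer raises the payment by exactly $p$. It satisfies parts 3 and 4 of Lemma 5, with $\gamma=0$.*

*Proof:* The first two claims follow from step 4. When no offer is made, the formula in step 4 does not depend on $y$. So we may replace $y$ by the reply that the user would give to $p$, which is independent of $Z$. Privacy follows because the laws of $Z$ and $Z+1$ are within a factor $e^\epsilon$.

Since $\mathbb P\{Z\ge i\}=ae^{-\epsilon i}$ for $i\ge0$, we have $\mathbb P\{0\le Z<K\}=\rho$ and $\mathbb E\min\{K,Z^+\}=\kappa\rho$. Thus $s_i$ is offered with probability $\pi_i$. A user who always declines receives $\kappa\sum_i\pi_is_i=H(x_\pi)$ in expectation. □

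### 4.2 The LPP Mechanism

Ledger-Private Pricing (LPP) takes a parameter $\eta\in(0,1/20]$. Let $D=C_0\eta^{-4}\ln^2m$, where $C_0$ is a sufficiently large constant depending on $\epsilon$. If $m<D$, LPP does nothing. Otherwise, its prices $s_1,\dots,s_k$ are the numbers $s_i=(1+\eta)^{i-1}\eta W/m$ that are at most $W/D$. Thus $1\le k\le3\eta^{-1}\ln m$ and $s_k\ge W/(2D)$.

For $f\in[0,1]^k$, write
$$A_f(\pi)=m\sum_i\pi_if_i,\qquad B_f(\pi)=m\sum_i\pi_is_if_i+mH(x_\pi).$$
For the vector $F_i=F(s_i)$, these equal $A_F(x_\pi)$ and $B_F(x_\pi)$.

**Algorithm 3: LPP$(\eta)$**

1. For each $i\le k$, take the next $n_i=\lfloor(\eta/k)\min\{m,W/s_i\}\rfloor$ users as block $i$. With probability $\sigma=\tanh(\epsilon/4)$, offer such a user the price $s_i$, and pay it iff she accepts. Otherwise make no offer, and pay her $s_i$ or 0 by a fair coin.
2. Let $Y_i$ be the number of hires in block $i$. Set $\hat F_i=(Y_i+\mathrm{Lap}(2/\epsilon))/(\sigma n_i)$, clipped to $[0,1]$.
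3. Choose a lottery $\hat\pi$ that maximizes $A_{\hat F}(\pi)$ subject to $B_{\hat F}(\pi)\le(1-10\eta)W$.
4. For each remaining user, run COVER$(\hat\pi,\eta\min\{1,\kappa\})$ if at least $\eta W$ of the budget is left. Otherwise make no offer and pay nothing.

Step 3 can be written as a linear program. The variant LPP-U adds the constraint $\sum_i\pi_i\le a(1-\eta)$ to step 3, and uses GEO$(\hat\pi,\eta)$ in step 4. In both versions, each payment in step 4 is at most $Cs_k/\eta\le\eta^3W$.

The leftover budget is a function of the ledger. So the exact budget check in step 4 costs no additional privacy.

**Theorem 3.** *LPP and LPP-U are admissible, and LPP-U is universally truthful.*

*Proof:* Step 1 spends at most $\eta W$, and step 4 never pays more than is left. Each user faces at most one offer, whose terms do not depend on her report. Truthfulness and IR therefore follow from step 1 and Lemmas 5 and 6.

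For privacy, change the report of user $j$. Fix the arrival order and the coins used for all other users. Suppose first that $j$ arrives in step 4, and fix the Laplace noises too. Everything before her arrival is unchanged. Her payment is $\epsilon$-private, and later payments depend on her only through that payment.

Suppose instead that $j$ is in block $i$, and fix the Laplace noises of the other blocks. The ledger depends on her only through $(t_j,\hat F_i)$. The payment $t_j$ is $\epsilon/2$-private, since $(1+\sigma)/(1-\sigma)=e^{\epsilon/2}$. Given $t_j$, under either report, the law of $\hat F_i$ is a mixture of two fixed laws, according to whether $j$ was hired. These two laws are within a factor $e^{\epsilon/2}$, and hence so are any two mixtures of them. Thus the pair is $\epsilon$-private.

Averaging over the fixed randomness completes the proof. □

### 4.3 Performance Analysis on the Revenue

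We use the following consequence of Bernstein's inequality. If $Y$ is binomial with mean $\mu$, then for $\eta\in(0,1]$ and $\ell>0$,
$$\mathbb P\{|Y-\mu|>\eta\mu+2\ell/\eta\}\le2e^{-\ell}.\tag{5}$$
Its proof uses only the moment generating function.

By [10, Theorem 4], a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. So (5) also holds for a count $S$ sampled without replacement. It remains valid after independent thinning with probability $\sigma$, since the conditional generating function $(1-\sigma+\sigma e^\xi)^S$ is convex in $S$.

Let $m\tilde F_i$ be the number of users who arrive in step 4 and have cost at most $s_i$.

**Lemma 7.** *With probability at least $1-1/m$, both $f=\hat F$ and $f=\tilde F$ satisfy*
$$|A_f(\pi)-A_F(\pi)|\le2\eta A_F(\pi)+\eta D,\qquad|B_f(\pi)-B_F(\pi)|\le2\eta B_F(\pi)+\eta W\tag{6}$$
*for every lottery with $mH(x_\pi)\le W$.*

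*Proof:* We have $\min\{m,W/s_i\}\ge D\ge k/\eta$, so $1/n_i\le(2k/\eta)(1/m+s_i/W)$. At least $(1-\eta)m$ users arrive in step 4. Apply (5) with $\ell=3\ln m$ to each $Y_i$ and each $m\tilde F_i$, and bound each Laplace noise by $2\ell/\epsilon$. Except with probability $5k/m^3\le1/m$, both vectors satisfy
$$|f_i-F_i|\le2\eta F_i+\Lambda(1/m+s_i/W)\quad\text{for all }i .$$
Here $\Lambda=C_1\eta^{-3}\ln^2m$, and $C_1$ depends only on $\epsilon$ and not on $C_0$.

If $mH(x_\pi)\le W$, then (4) gives $m\sum_i\pi_is_i\le W/\kappa$. So for large $C_0$,
$$m\sum_i\pi_i\Lambda(1/m+s_i/W)\le\Lambda(1+1/\kappa)\le\eta D .$$
This proves the first inequality. The second follows in the same way, using $s_i\le W/D$. □

Next, we round a curve to the price grid. Raising a price may attract many more users, so we offer the raised price less often. This idea comes from the discretization in [11].

**Lemma 8.** *For every curve $x$ with $B_F(x)\le W$, there is a lottery $\pi$ with*
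$$\sum_i\pi_i\le x(0),\qquad A_F(\pi)\ge A_F(x)-2D/\kappa,\qquad B_F(\pi)\le(1+(3+\kappa)\eta)W .$$

*Proof:* Draw $U$ uniformly from $(0,1)$. Let $w$ be the length of the initial interval $\{z:x(z)>U\}$, and let $\phi$ be its probability under $F$. Since $M_x(c)=\int\min\{x(z),x(c)\}\,dz$, Fubini's theorem gives
$$\mathbb E\phi=\mathbb Ex(c),\qquad\mathbb E[w\phi]=\mathbb EM_x(c),\qquad\mathbb Ew=\int x\le\frac W{\kappa m}.$$
If $\phi>0$ and $w\le s_k$, let $s$ be the least grid price with $s\ge w$, and offer it with probability $\phi/F(s)$. Otherwise make no offer. This defines $\pi$, and $\sum_i\pi_i\le x(0)$.

Given $U$ with $w\le s_k$, the probability of a hire is still $\phi$. So the loss in $A_F$ is at most $m\mathbb P\{w>s_k\}\le2D/\kappa$.

Since $s\le(1+\eta)w+s_1$, we have $\sum_i\pi_is_iF_i\le(1+\eta)\mathbb EM_x(c)+s_1$. For the same reason, $x_\pi(z)\le x((z-s_1)/(1+\eta))$ for almost all $z>s_1$. Hence $H(x_\pi)\le(1+\eta)H(x)+(1+\kappa)s_1$. Add these two bounds and use $ms_1=\eta W$. □

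**Theorem 4.** *Under i.i.d. costs or random order, the revenue of LPP is at least*
$$(1-C\eta)\,\Phi(F)-C\eta^{-4}\ln^2m .$$
*The same holds for LPP-U if the supremum defining $\Phi$ is restricted to curves with $x(0)\le a$.*

*Proof:* Put $\beta=1-(16+\kappa)\eta$. The claim is trivial if $\beta\le0$ or $m<D$. Otherwise, fix a feasible curve $x$, take $\pi$ from Lemma 8, and assume the event of Lemma 7.

*The chosen lottery is nearly optimal.* By (1), $B_F(\beta\pi)\le(1-13\eta)W$. By (6), $B_{\hat F}(\beta\pi)\le(1-10\eta)W$. So $\beta\pi$ is feasible in step 3, and it is also feasible for LPP-U if $x(0)\le a$. Thus $A_{\hat F}(\hat\pi)\ge A_{\hat F}(\beta\pi)$. Both lotteries satisfy $mH\le W$, so three applications of (6) give
$$A_{\tilde F}(\hat\pi)\ge(1-C\eta)A_F(x)-CD.\tag{7}$$
Also by (6), the constraint in step 3 implies $B_F(\hat\pi)\le(1-7\eta)W$, and then $B_{\tilde F}(\hat\pi)\le(1-4\eta)W$.

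*The budget rarely blocks an offer.* Condition on the costs, their order, and steps 1–3. Imagine running step 4 without its budget check. The expected number of hires is then $A_{\tilde F}(\hat\pi)$. The payments are independent and lie in $[0,\eta^3W]$. By Lemmas 5 and 6, their total has mean at most
$$B_{\tilde F}(\hat\pi)+\eta W\le(1-3\eta)W,$$
and hence variance at most $\eta^3W^2$.

Fix a user $j$ in step 4. By Chebyshev's inequality, with probability at least $1-\eta$, the imagined payments to the other users total at most $(1-2\eta)W$. This event is independent of the coins used for $j$. When it occurs, the real mechanism has at least $\eta W$ left on her arrival. So the conditional revenue is at least $(1-\eta)A_{\tilde F}(\hat\pi)$.

Combine this with (7) and take the supremum over $x$. The failure event of Lemma 7 reduces the bound by at most 1. □

With $\eta=1/\ln m$ and $m$ large, Theorems 1 and 4 show that LPP is asymptotically optimal for every i.i.d. distribution with $\Phi(F)\ge\ln^7m$. We can now answer the worst-case question.

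**Theorem 5.** *Fix $\epsilon>0$, let $m\to\infty$, and let $R$ be an integer with $\sqrt m\ln^4m\le R\le m$. The largest revenue that an admissible mechanism can guarantee on all cost vectors with $R_{opt}\ge R$ is*
$$(1+o(1))\,mV(R/m).$$
*LPP attains this in random order, without knowing $R$. If $\ln(1+R/(\kappa m))\le a$, then LPP-U also attains it, and*
$$mV(R/m)=R-\kappa m\ln\Big(1+\frac R{\kappa m}\Big).$$
*This condition holds for every $R$ if $\epsilon\le0.65$. For any fixed $\epsilon$, it holds eventually if $R=o(m)$.*

*Proof:* Theorem 2 gives the upper bound. For the lower bound, combine Lemma 3 with Theorem 4 for $\eta=1/\ln m$. The additive loss $C\ln^6m$ is negligible, because $mV(R/m)\ge V(1)R^2/m\ge V(1)\ln^8m$.

Under the stated condition, Lemma 2 gives the closed form and $L\le a$. So the curve in Lemma 3 is available to LPP-U. Finally, $\ln(1+R/(\kappa m))\le\ln(1+1/\kappa)=\epsilon$. The function $\epsilon-a$ is increasing in $\epsilon$ and is negative at $\epsilon=0.65$. □

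## 5 Performance Evaluation

Table 1 evaluates the optimal ratio $V(q)/q$ at the three privacy levels used in the experiments of [1]. The entries come from the closed form in Theorem 5, and are not simulations.

**TABLE 1: Optimal large-market ratio when a fraction $q$ of the users is affordable**

| | $q=0.01$ | $q=0.1$ | $q=0.5$ |
|---|---|---|---|
| $\epsilon=0.2$ | 0.0011 | 0.011 | 0.052 |
| $\epsilon=0.6$ | 0.0041 | 0.039 | 0.162 |
| $\epsilon=1$ | 0.0085 | 0.077 | 0.278 |
| No privacy [3] | 0.632 | 0.632 | 0.632 |

The loss is greatest when few users are affordable, because every user needs cover in expectation, including those who would never work. By Lemma 2, $V(q)/q\to1-1/e$ as $\epsilon\to\infty$ for each fixed $q$, which recovers the last row.

## 6 Related Work

Singer [2] introduced budget feasible mechanisms. Anari, Goel and Nikzad [3] proved the optimal large-market ratio $1-1/e$. Sec. 3.2 extends their logarithmic rule and their use of a hard cost distribution to a program that includes the cover term. Balkanski and Hartline [12] compare posted prices with an ex-ante relaxation, and Rubinstein and Zhao [13] give instance-optimal large-market mechanisms. Learning prices under a budget is studied in [11], [14]. None of these works has a privacy constraint.

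McSherry and Talwar [15] brought DP into mechanism design, and the crowdsourcing auctions in [1], [5] use their exponential mechanism to select a price. Joint DP [16] and the model of Nissim, Vadhan and Xiao [17] do not show the attacker the user's own payment. That payment is the source of the loss in Lemma 1.

The closest work on visible payments is by Huang and Kannan [6], who add Laplace noise and obtain IR in expectation. Fleischer and Lyu [18] also add Laplace noise to payments, with known priors and interim IR. Such noise is unbounded, so it is incompatible with nonnegative payments and a hard budget. Eilat, Eliaz and Mu [19] study auctions that disclose the winner and her payment, and minimize the mutual information between that payment and her value.

The term $\kappa\int x$ in Lemma 1 parallels the limited-liability rent in moral hazard [20], where a bounded likelihood ratio makes incentives costly. The second term comes from ex-post IR. We are not aware of an earlier derivation of the combined formula, or of earlier revenue bounds for budgeted procurement with a private ledger.

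## 7 Conclusion and Discussions

Protecting payment records costs much more than protecting prices. It adds the cover $H(x)$ to Myerson's payment, and it replaces the large-market ratio $1-1/e$ by $V(q)/q$. Posted prices suffice to attain this ratio.

Three questions remain open. First, when $\ln(1+q/\kappa)>a$, our optimal mechanism is truthful only in expectation and uses rare large bonuses. We do not know the optimum under universal truthfulness in that range. Second, we treat $\epsilon$ as fixed and have not optimized the lower-order terms, so our guarantees need large markets. Third, our results cover homogeneous tasks, and the corresponding formula for submodular task values is unknown to us.

## References

[1] K. Han, H. Liu, S. Tang, M. Xiao, and J. Luo, "Differentially private mechanisms for budget limited mobile crowdsourcing," *IEEE Transactions on Mobile Computing*, DOI 10.1109/TMC.2018.2848265.

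[2] Y. Singer, "Budget feasible mechanisms," in *FOCS*, 2010.

[3] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," in *FOCS*, 2014.

[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[5] H. Jin, L. Su, B. Ding, K. Nahrstedt, and N. Borisov, "Enabling privacy-preserving incentives for mobile crowd sensing systems," in *ICDCS*, 2016.

[6] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *FOCS*, 2012.

[7] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[8] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *Journal of the American Statistical Association*, vol. 60, 1965.

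[9] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," in *STOC*, 2009.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[11] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *Journal of the ACM*, vol. 65, 2018.

[12] E. Balkanski and J. D. Hartline, "Bayesian budget feasibility with posted pricing," in *WWW*, 2016.

[13] A. Rubinstein and J. Zhao, "Beyond worst-case budget-feasible mechanism design," in *ITCS*, 2023.

[14] A. Singla and A. Krause, "Truthful incentives in crowdsourcing tasks using regret minimization mechanisms," in *WWW*, 2013.

[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[16] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *STOC*, 2014.

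[17] K. Nissim, S. Vadhan, and D. Xiao, "Redrawing the boundaries on purchasing data from privacy-sensitive individuals," in *ITCS*, 2014.

[18] L. Fleischer and Y.-H. Lyu, "Approximately optimal auctions for selling privacy when costs are correlated with data," in *EC*, 2012.

[19] R. Eilat, K. Eliaz, and X. Mu, "Privacy preserving auctions," CEPR Discussion Paper 18662.

[20] J.-J. Laffont and D. Martimort, *The Theory of Incentives: The Principal-Agent Model*. Princeton University Press, 2002.
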